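# Polynomial-Size Programs, Closed-Form Bounds, and Exact Identification for Joint Probabilities of Potential Outcomes under Monotonicity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashimoto, Kawakami, and Tian (2026) obtain sharp bounds on joint probabilities of potential outcomes and observed variables under monotonicity assumptions from a linear program whose size is exponential in the number of treatments. We show that a linear program of polynomial size gives the same bounds, for any number of almost-sure conditions and any fixed number of probability-limited conditions. Under the exponential time hypothesis, the dependence on the latter number is optimal up to constants in the exponent. When that number is unrestricted, the problem is NP-hard already for three outcome levels. Under monotone treatment response, we give both sharp bounds in closed form in every dimension. Finally, we replace their sufficient condition for identification by a necessary and sufficient one.

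## 1 INTRODUCTION

Probabilities of causation (PoC), moments of causal effects, and posterior causal effects are all linear combinations of joint probabilities of potential outcomes (POs) and observed variables (OVs). Data rarely determine these probabilities, so they are usually bounded, often with the help of a monotonicity assumption (MA). We consider a treatment $X$ with $d_X$ levels and an ordinal outcome $Y$ with $d_Y$ levels.

Tian and Pearl (2000) solved the binary case. Zhang et al. (2025) treated a binary treatment and an ordinal outcome. Hashimoto, Kawakami, and Tian (2026), henceforth HKT, introduced a general MA for arbitrary $d_X$ and $d_Y$. Their Theorem 1 states that a linear program (LP) with $d_Xd_Y^{d_X}$ variables gives sharp bounds. Their running-time guarantee is polynomial in this number, and hence exponential in $d_X$. Their Theorems 2 and 3 give identification under one particular MA, the monotonic incremental treatment effect (MITE).

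Two later papers are closest to ours. Shu and Li (2026) proved that the closed-form PoC bounds of Shu, Wang, and Li (2025) are sharp in every dimension, with no MA imposed. Koch and Imai (2026) showed that a support restriction $S$ identifies the joint distribution for all data exactly when an $|S|\times|S|$ matrix is invertible. For an MA, $|S|$ can be exponentially large.

This paper strengthens both the bounding and the identification theorems of HKT.

1. We replace their LP by an equivalent one of polynomial size, for all three types of data (Theorem 1). Only the number of probability-limited conditions enters the exponent.
2. We show that this remaining exponential dependence is unavoidable under standard complexity assumptions (Theorem 2).
3. We give formulas for sharp bounds under almost-sure MAs and under tree-structured MAs (Theorems 3 and 4).
4. We determine exactly when an almost-sure MA identifies the joint distribution at the data in hand (Theorem 5).

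**Table 1.** Results for joint POs/OVs probabilities. The numbers $W_1,W_2$ count probability-limited conditions, and $K$ measures the length of the objective.

| Research | Assumption | Result |
|---|---|---|
| Zhang et al. (2025) | $d_X=2$, $Y_0\le Y_1$ | Closed-form bounds on the probability of necessity |
| Shu and Li (2026) | No MA | Closed-form sharp bounds on PoC |
| HKT | General MA | LP with $d_Xd_Y^{d_X}$ variables |
| HKT | MITE | Sufficient for identification |
| Koch and Imai (2026) | Support restriction | Criterion for identification at all data |
| This paper | General MA | LP with at most $2^{W_1}d_X^{2W_2+2}d_YK$ variables; matching hardness |
| This paper | Tree-structured almost-sure MA | Closed-form sharp bounds |
| This paper | Any almost-sure MA | Graph criterion for identification at given data |

## 2 MOTIVATING EXAMPLE

**Data.** Suppose that a hypothetical trial with three doses gives the following outcome distributions.

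| | Low (0) | Medium (1) | High (2) |
|---|---|---|---|
| $Y_0$ | 0.70 | 0.10 | 0.20 |
| $Y_1$ | 0.20 | 0.55 | 0.25 |
| $Y_2$ | 0.15 | 0.10 | 0.75 |

**Question.** *What fraction of subjects would improve with each increase in dose?* This fraction is $\mathbb P(Y_0=0,Y_1=1,Y_2=2)$.

Without an MA, the bounds are $[0,0.55]$. If a higher dose never harms, Corollary 2 gives the sharp bounds $[0.35,0.50]$ by hand. MITE would force the value $0$, so these data refute it.

Now consider ten doses and ten outcome levels, and assume monotonicity for only 95% of subjects. To bound one joint probability, the LP of HKT needs $10^{11}$ variables. Theorem 1 gives the same bounds with at most $42{,}000$.

## 3 NOTATIONS AND BACKGROUND

Write $[d]=\{0,\dots,d-1\}$ and $z^+=\max\{z,0\}$. Let $d_X,d_Y\ge2$. The vector of POs $\mathbf Y=(Y_0,\dots,Y_{d_X-1})$ takes values in $\Omega=[d_Y]^{d_X}$, and $Y=Y_X$.

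Every distribution $p$ of $(\mathbf Y,X)$ arises from a structural causal model, namely one whose exogenous variable is $(\mathbf Y,X)$. It determines the collection $\mathcal P$ of joint POs/OVs probabilities. A linear combination of these has the form

$$\lambda(\mathcal P)=\sum_{x\in[d_X]}\sum_{y\in\Omega}\phi_x(y)\,p(y,x).$$

**Assumptions in Previous Works.**

**Assumption 1 (Exogeneity).** $Y_s$ is independent of $X$ for each $s$.

**Assumption 2 (General MA; HKT, Assumption 11).** For $w=1,\dots,W$,

$$L^w\le\mathbb P(\mathbf Y\in S^w)\le U^w,\qquad S^w=\{y\in\Omega: y_s-y_t\le c^w_{st}\text{ for all }s\ne t\}.$$

The constants are known, with $0\le L^w\le U^w\le1$. We may take the $c^w_{st}$ to be integers, and we may omit redundant inequalities. We call term $w$

- *almost-sure* if $L^w=1$,
- *one-sided* if $L^w<1=U^w$,
- *capped* if $U^w<1$.

Let $W_1$ and $W_2$ be the numbers of one-sided and capped terms. Both applications in HKT have $W_1\le2$ and $W_2=0$.

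**Assumption 3 (Almost-sure MA; HKT, Assumption 9).** Almost surely, $\mathbf Y\in S=\{y\in\Omega:y_s-y_t\le c_{st}\text{ for all }s\ne t\}$.

One special case is monotone treatment response (MTR), $Y_0\le\dots\le Y_{d_X-1}$ (Manski, 1997). Another is MITE, $0\le Y_s-Y_t\le1$ for all $s>t$.

**Constraints from Data.** For $k\in[d_Y]$, let $\rho(x,s,k)=\mathbb P(X=x,Y_s\ge k)$. Experimental data, observational data, and Assumption 1 impose, respectively,

$$
\begin{gathered}
\sum_x\rho(x,s,k)=\mathbb P(Y_s\ge k),\qquad \rho(x,x,k)=\mathbb P(X=x,Y\ge k),\\
\rho(x,s,k)=\rho(x,s,0)\sum_{x'}\rho(x',s,k).
\end{gathered}\tag{1}
$$

Either type of data fixes one factor in the last equation, so the applicable equations are linear in $\rho$.

We call $p$ *compatible* if it satisfies these equations and the MA. The *sharp bounds* are the minimum and maximum of $\lambda(\mathcal P)$ over compatible $p$. In statements about running time, all inputs are rational. Proofs are in Appendix A.

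## 4 BOUNDING WITH A POLYNOMIAL-SIZE LINEAR PROGRAM

We split the population into a small number of groups, chosen so that only the marginal distributions of the POs matter within each group.

### 4.1 Representation of the Objective

A *zone* is a subset of $\Omega$ given by a list of inequalities of the forms $y_s-y_t\le c$, $y_s\ge c$, and $y_s\le c$, with integers $c$. Intersections of zones are zones. The set where one such inequality fails is also a zone.

We say that $\lambda$ is *given by $K$ pieces* if, for each $x$, we have at most $K$ zones $T_{x,j}$ that cover $\Omega$, with $\phi_x$ equal to a constant $\phi_{x,j}$ on $T_{x,j}$. The zones may overlap.

**Proposition 1.** *The following numbers of pieces suffice.*

1. *$(2d_X+1)M$ for an arbitrary $\lambda$ with $M\ge1$ nonzero coefficients.*
2. *$2d_X+1$ for $\mathbb P(a_s\le Y_s\le b_s\text{ for all }s)$, possibly joined with specified values of $X$, $Y$, or both. This includes the PoC of Li and Pearl (2024).*
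3. *$2d_Y-1$ for a moment $\mathbb E[(Y_s-Y_t)^m]$.*
4. *$2d_Y+1$ for a posterior effect $\mathbb E[Y_s-Y_t\mid X=x,Y=k]$, when $\mathbb P(X=x,Y=k)>0$ is known.*

By item 1, working with pieces places no restriction on $\lambda$.

### 4.2 The Reduced Bounding Problem

**Threshold Events.** Let $V$ consist of the pairs $(s,k)$ with $s\in[d_X]$ and $1\le k\le d_Y-1$, together with two nodes $\top$ and $\bot$. We read $(s,k)$ as $\top$ when $k\le0$ and as $\bot$ when $k\ge d_Y$. Put $A_{(s,k)}=\{y\in\Omega:y_s\ge k\}$, so that $A_\top=\Omega$ and $A_\bot=\emptyset$.

The *arcs* of a zone $Z$ are:

- $(s,k+1)\to(s,k)$ for all $s$ and all $k\in[d_Y]$;
- $(s,k)\to(t,k-c)$ for all $k\in[d_Y]$, for each listed inequality $y_s-y_t\le c$;
- $\top\to(s,c)$ for each listed $y_s\ge c$, and $(s,c+1)\to\bot$ for each listed $y_s\le c$.

**Lemma 1.** *Let $Z$ be a zone and let $g:V\to\mathbb R$. There is a nonnegative measure $\mu$ on $Z$ with $\mu(A_u)=g(u)$ for all $u$ if and only if*

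$$g(\bot)=0,\qquad g(u)\le g(v)\ \text{ for every arc }u\to v\text{ of }Z.\tag{2}$$

*In that case there is an explicit such measure $\mu_g$, with at most $d_Xd_Y$ atoms, satisfying $\mu_g(A_u\setminus A_v)=(g(u)-g(v))^+$ for all $u,v$.*

**Labels.** A *label* $\ell=(x,j,\sigma_1,\dots,\sigma_W)$ consists of a treatment $x$, a piece $j$, and a status $\sigma_w$ for each term.

- For an almost-sure term, $\sigma_w=\mathrm{in}$.
- For a one-sided term, $\sigma_w\in\{\mathrm{in},\mathrm{free}\}$.
- For a capped term, $\sigma_w$ is either $\mathrm{in}$ or an ordered pair $(s,t)$ with $s\neq t$. The pair names an inequality of $S^w$ that fails.

Set $\phi_\ell=\phi_{x,j}$, and define the zone

$$Z_\ell=T_{x,j}\ \cap\bigcap_{w:\,\sigma_w=\mathrm{in}}S^w\ \cap\bigcap_{w:\,\sigma_w=(s,t)}\{y:y_t-y_s\le-c^w_{st}-1\}.$$

**The LP.** There is one variable $g_\ell(u)$ for each label $\ell$ and each node $u\ne\bot$. The program is

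$$
\begin{aligned}
\text{min / max}\quad&\sum_\ell\phi_\ell\,g_\ell(\top)\\
\text{subject to}\quad&g_\ell\text{ satisfies (2) for }Z_\ell,\text{ for every }\ell,\\
&\rho(x,s,k):=\sum_{\ell\text{ with treatment }x}g_\ell(s,k)\ \text{ satisfies the applicable equations (1)},\\
&L^w\le\sum_{\ell:\,\sigma_w=\mathrm{in}}g_\ell(\top)\le U^w\ \text{ for each one-sided or capped }w.
\end{aligned}\tag{3}
$$

**Theorem 1 (Sharp bounds from a polynomial-size LP).** *Suppose that Assumption 2 is imposed, with or without Assumption 1, and that the data are experimental, observational, or both. Let $\lambda$ be given by $K$ pieces. Then (3) is feasible if and only if a compatible distribution exists, and its optimal values are the sharp bounds on $\lambda(\mathcal P)$. It has at most*

$$2^{W_1}\,d_X^{\,2W_2+2}\,d_Y\,K$$

*variables and $O(2^{W_1}d_X^{2W_2+3}d_YK)$ constraints. Each optimal solution yields an explicit distribution attaining the bound.*

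For fixed $W_1$ and $W_2$, the sharp bounds are therefore computable in time polynomial in the input length, whatever the number of almost-sure terms. The two LPs agree on every input, including empirical frequencies. HKT's consistency theorem for plug-in estimates thus applies to (3) unchanged.

**Corollary 1.** *In the setting of Theorem 1, with $W_1$ and $W_2$ fixed, one can decide in polynomial time whether the compatible distribution of $(\mathbf Y,X,Y)$ is unique.*

**Remark.** Lemma 1 combines the quantile coupling, Stanley's (1986) description of order polytopes, and the threshold encoding of Hochbaum and Naor (1994). Giving each member of a union its own variables is Balas's (1998) disjunctive formulation. Compact LPs based on mixtures appear in robust optimization (Padmanabhan et al., 2021; Natarajan et al., 2023). Our contribution is the decomposition of the general MA, the causal data constraints, and the objective into few zones.

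### 4.3 Computational Complexity

For a binary outcome, pairwise conditions such as the limited-harm assumption of Mueller and Pearl (2023) have no exponential cost. The device is related to that of Boros et al. (2014).

**Proposition 2.** *If $d_Y=2$, terms of the form $\mathbb P(Y_t\le Y_s)\ge L$ need not be counted in $W_1$. Each can be imposed in (3) with one extra variable per label.*

This fails for three outcome levels. The exponential time hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$.

**Theorem 2 (Hardness).**

**(a)** *Let $d_Y=3$, let the data be experimental, and let every term have the form $\mathbb P(Y_t\le Y_s)\ge L$ with $t<s$. Suppose it is promised that a compatible distribution exists and that, for two given treatments $i,j$, the sharp bounds on $\mathbb P(Y_i\ne Y_j)$ are either $[0,0]$ or $[0,1]$. Deciding which is NP-hard under Turing reductions. Under ETH, it cannot be done in time $2^{o(d_X+W)}$.*

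**(b)** *Let $d_Y=2$ and $W_1=0$, and let the data be observational. Under ETH, no algorithm decides whether a compatible distribution exists in time $f(W_2)\,d_X^{\,o(W_2)}$, for any computable $f$.*

Under ETH, then, neither exponent $W_1$ nor $W_2$ in the running time can be made sublinear. By part (a), it is NP-hard even to approximate the upper bound with additive error less than $1/2$. Hardness for prescribed pairwise probabilities is classical (Pitowsky, 1991). Part (a) uses only lower bounds on the probability of no harm, which is the form used in HKT's applications.

## 5 BOUNDING IN CLOSED FORM

In Sections 5 and 6 the data are experimental, so $G(u)=\mathbb P(\mathbf Y\in A_u)$ is known for all $u\in V$. Compatibility now refers to the distribution of $\mathbf Y$, and we assume that a compatible distribution exists. Under Assumption 3, this means that $G$ satisfies (2) for $S$.

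**Observational Data.** The results under Assumption 3 also cover observational data, given Assumption 1 and $\mathbb P(X=x)>0$ for all $x$. Put $G(s,k)=\mathbb P(Y\ge k\mid X=s)$. By (1), the compatible distributions are exactly

$$p(y,x)=\mathbb P(X=x)\,p_x(y),$$

where each $p_x$ is any distribution on $S$ with marginals $G$. The sharp bounds on $\mathbb P(\mathbf Y\in T,X=x)$ are therefore those on $\mathbb P(\mathbf Y\in T)$ multiplied by $\mathbb P(X=x)$. An observed outcome $Y=k$ adds the condition $y_x=k$ to $T$.

### 5.1 Upper Bounds under Any Almost-Sure MA

For a zone $T$, define a directed graph $\Gamma_T$ on $V$ as follows.

- Each arc $u\to v$ of $S$ gives an edge from $u$ to $v$ of length $G(v)-G(u)$.
- Each arc $u\to v$ of $S$ or of $T$ gives an edge from $v$ to $u$ of length $0$.

**Theorem 3.** *Under Assumption 3, the sharp upper bound on $\mathbb P(\mathbf Y\in T)$ is the length of a shortest path from $\bot$ to $\top$ in $\Gamma_T$. For $y\in S$, the sharp upper bound on $\mathbb P(\mathbf Y=y)$ is*

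$$\min\Big\{\min_s\mathbb P(Y_s=y_s),\ \min_{s,t,k}\big[\mathbb P(Y_t\ge k-c_{st})-\mathbb P(Y_s\ge k)\big]\Big\}.\tag{4}$$

*The last minimum runs over the listed inequalities of $S$ and over $k\in[d_Y]$ with $y_s<k\le y_t+c_{st}$.*

**Remark.** Both $\{y_s-y_t\le c\}$ and its complement are zones. Theorem 3 thus gives both pointwise sharp bounds on the distribution function of $Y_s-Y_t$ under any almost-sure MA. Bounds of this kind were studied without an MA by Lu et al. (2018), under support restrictions by Kim (2014), and under MTR by Côté and Wang (2026).

### 5.2 Both Bounds under Tree-Structured MAs

Call Assumption 2 *tree-structured* if there is a tree on $[d_X]$ such that each term restricts only $y_s-y_t$ for one edge $\{s,t\}$. An edge may carry any number of terms, of any kind. Examples include MTR, limits on consecutive increments, and comparisons of each treatment with a control.

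Fix $y\in\Omega$ and put $q_s=\mathbb P(Y_s=y_s)$. For an edge $e=\{s,t\}$, let $\underline\pi_e$ and $\overline\pi_e$ be the sharp bounds on $\mathbb P(Y_s=y_s,Y_t=y_t)$ that use only these two marginals and the terms on $e$. They solve LPs with $d_Y^2$ variables.

**Theorem 4.** *Under a tree-structured MA, the sharp bounds on $\mathbb P(\mathbf Y=y)$ are*

$$\Big(\sum_e\underline\pi_e-\sum_s(\deg(s)-1)\,q_s\Big)^+\qquad\text{and}\qquad\min_e\overline\pi_e.\tag{5}$$

*Suppose that $e$ carries only the almost-sure condition $\underline D\le Y_s-Y_t\le\overline D$, and that $(a,b)=(y_t,y_s)$ satisfies it. Then $\overline\pi_e$ is given by (4), and*

$$\underline\pi_e=\max_{0\le i\le a\le j<d_Y}\big(\mathbb P(Y_t\in I_{ij})-\mathbb P(Y_s\in J_{ij})\big)^+,\tag{6}$$

*where*

$$I_{ij}=\{a\}\cup\big([i,j]\setminus[b-\overline D,\,b-\underline D]\big),\qquad J_{ij}=[i+\underline D,\,j+\overline D]\setminus\{b\}.$$

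**Corollary 2 (MTR).** *Let $\Delta_s(k)=\mathbb P(Y_s\ge k)-\mathbb P(Y_{s-1}\ge k)$. Under MTR, for $y_0\le\dots\le y_{d_X-1}$, the sharp lower bound on $\mathbb P(\mathbf Y=y)$ is*

$$\Big(\mathbb P(Y_0=y_0)-\sum_{s=1}^{d_X-1}\big[\mathbb P(y_{s-1}\le Y_s<y_s)+\Delta_s(y_s+1)\big]\Big)^+,$$

*and the sharp upper bound is*

$$\min\Big\{\min_s\mathbb P(Y_s=y_s),\ \min_{s\ge1,\ y_{s-1}<k\le y_s}\Delta_s(k)\Big\}.$$

**Remark.** The lower bound in (5) has the form of Hunter's (1976) tree inequality. Its MTR case corresponds to the excess flow of a path in Khan et al. (2022). For $y=(0,0,1)$ in HKT's first simulation design, Corollary 2 gives $[0,1/6]$. This agrees with their numerical values $0.000$ and $0.167$.

## 6 IDENTIFICATION WITH ALMOST-SURE MONOTONICITY ASSUMPTIONS

Call an arc $u\to v$ of $S$ *tight* if $G(u)=G(v)$. Let $\Gamma^*$ be the directed graph on $V$ formed by the arcs of $S$ and the reversals of the tight arcs.

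**Theorem 5 (Necessary and sufficient condition).** *Suppose that Assumption 3 holds.*

**(a)** *The compatible distribution of $\mathbf Y$ is unique if and only if, for any two nodes, one is reachable from the other in $\Gamma^*$. In that case*

$$\mathbb P(\mathbf Y=y)=\Big(\min_s\mathbb P(Y_s\ge y_s)-\max_s\mathbb P(Y_s>y_s)\Big)^+.\tag{7}$$

**(b)** *If the numbers $G(u)$, $u\in V$, are pairwise distinct, then uniqueness holds if and only if $S$ is the MITE set after a relabeling of the treatments.*

For observational data with exogeneity, the same criterion governs the distribution of $(\mathbf Y,X,Y)$, by the reduction in Section 5. One multiplies (7) by $\mathbb P(X=x)$ and sets $Y=y_x$. MITE always meets the criterion, so Theorem 5 contains HKT's Theorems 2 and 3. Part (b) is their converse for data without ties.

**Remark.** With ties, weaker MAs can identify. In Section 2, change the distributions of $Y_1$ and $Y_2$ to $(0.2,0.6,0.2)$ and $(0.2,0,0.8)$. MTR then forces $\{Y_0=2\}=\{Y_1=2\}$ and $\{Y_1=0\}=\{Y_2=0\}$ almost surely. The only compatible distribution gives masses $0.2,0.5,0.1,0.2$ to $(0,0,0),(0,1,2),(1,1,2),(2,2,2)$. Here MITE is false, and the matrix of Koch and Imai (2026) for MTR is singular.

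Formula (7) is the comonotone coupling. Kawakami and Tian (2026) assume comonotonicity for a binary treatment. Theorem 5 determines when the MA and the data force it.

## 7 CONCLUSION

Sharp bounds under the general MA of HKT can be computed without enumerating the vectors of POs. Almost-sure conditions have polynomial cost, and the exponential cost of probability-limited conditions is unavoidable under ETH. Under MTR and other tree-structured almost-sure MAs, no LP is needed for a joint probability.

Our closed forms require experimental data or exogeneity, and the lower-bound formula requires a tree structure. We do not give formulas for combined data with confounding, although Theorem 1 computes those bounds efficiently. Constraints from causal graphs are also outside our scope.

## APPENDIX A: PROOFS

### A.1 Proofs for Sections 4.1 and 4.2

**Proof of Proposition 1.**

(1) Fix $x$ and let $\Sigma=\{y:\phi_x(y)\ne0\}$. If $\Sigma$ is empty, one piece suffices. Otherwise, each point of $\Sigma$ is a zone. For each proper prefix of a point of $\Sigma$, including the empty prefix, call a value of the next coordinate *used* if it extends the prefix to another prefix of a point of $\Sigma$. Form a zone by fixing the prefix and restricting the next coordinate to a maximal interval of unused values.

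These zones have union $\Omega\setminus\Sigma$. Each interval is adjacent to a used value. Each used value is adjacent to at most two intervals and corresponds to one of at most $d_XM$ nonempty prefixes. So there are at most $2d_XM$ such zones.

(2) For fixed $x$, the event is a product of intervals, possibly empty. Take this product and the at most $2d_X$ zones where one of its inequalities fails.

(3) Take the $2d_Y-1$ level sets of $y_s-y_t$.

(4) For the specified $x$, intersect these level sets with $\{y_x=k\}$, and add $\{y_x<k\}$ and $\{y_x>k\}$. For the other treatments, the coefficient is zero. ∎

**Proof of Lemma 1.** A point $y\in\Omega$ lies in $Z$ if and only if $y\in A_u$ implies $y\in A_v$ for every arc $u\to v$. Indeed, $y_s-y_t\le c$ gives the implication $y_s\ge k\Rightarrow y_t\ge k-c$ for every $k$, and the case $k=y_s$ gives the inequality back. The other arcs are immediate. Hence (2) is necessary.

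Conversely, assume (2). The first family of arcs gives

$$0\le g(s,d_Y-1)\le\dots\le g(s,0)=g(\top).$$

For $\tau\in(0,g(\top)]$, define $y_s(\tau)=\max\{k\in[d_Y]:g(s,k)\ge\tau\}$. Then

$$y(\tau)\in A_u\iff\tau\le g(u).\tag{8}$$

By (2) and (8), $y(\tau)$ respects every arc, so $y(\tau)\in Z$. Let $\mu_g$ be the image of Lebesgue measure on $(0,g(\top)]$ under $\tau\mapsto y(\tau)$. This is the zero measure if $g(\top)=0$. Both formulas for $\mu_g$ follow from (8). The map is constant between consecutive values of $g$, so there are at most $|V|-1\le d_Xd_Y$ atoms. ∎

**Proof of Theorem 1.** We show that compatible distributions and feasible points of (3) attain the same objective values.

*From a distribution to a feasible point.* Let $p$ be compatible. Give each $(y,x)$ in its support one label, as follows. The treatment is $x$, and $j$ is any index with $y\in T_{x,j}$. If $y\in S^w$, set $\sigma_w=\mathrm{in}$. This always occurs for an almost-sure term. If $y\notin S^w$, set $\sigma_w=\mathrm{free}$ for a one-sided term, and choose a pair with $y_s-y_t>c^w_{st}$ for a capped term. The resulting label $\ell$ satisfies $y\in Z_\ell$.

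Let $\mu_\ell$ be the part of $p$ with label $\ell$, viewed as a measure on $Z_\ell$, and put $g_\ell(u)=\mu_\ell(A_u)$. Lemma 1 gives (2). By construction,

$$\sum_{\ell\text{ with treatment }x}g_\ell(s,k)=\mathbb P(X=x,Y_s\ge k),\qquad\sum_{\ell:\,\sigma_w=\mathrm{in}}g_\ell(\top)=\mathbb P(\mathbf Y\in S^w).$$

So $(g_\ell)$ is feasible. Its objective value is $\lambda(\mathcal P)$, because $\phi_x=\phi_\ell$ on $Z_\ell$.

*From a feasible point to a distribution.* Let $(g_\ell)$ be feasible, and put

$$p(\cdot,x)=\sum_{\ell\text{ with treatment }x}\mu_{g_\ell}.$$

By Lemma 1, $p$ has the values $\rho(x,s,k)$ defined in (3), so it satisfies the applicable equations (1). Taking $k=0$ shows that its total mass is one.

It remains to check the terms. Write $m_w=\sum_{\ell:\sigma_w=\mathrm{in}}g_\ell(\top)$.

- If $w$ is almost-sure, every $Z_\ell$ lies in $S^w$.
- If $w$ is one-sided, then $L^w\le m_w\le\mathbb P(\mathbf Y\in S^w)\le1=U^w$.
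- If $w$ is capped, then $Z_\ell$ lies in $S^w$ when $\sigma_w=\mathrm{in}$ and is disjoint from $S^w$ otherwise. Hence $\mathbb P(\mathbf Y\in S^w)=m_w\in[L^w,U^w]$.

Thus $p$ is compatible, and again $\lambda(\mathcal P)=\sum_\ell\phi_\ell g_\ell(\top)$.

*Size.* A capped term has $1+d_X(d_X-1)\le d_X^2$ statuses. So there are at most $d_XK2^{W_1}d_X^{2W_2}$ labels, each with $|V|-1\le d_Xd_Y$ variables. In the description of $Z_\ell$, keep only the strongest inequality for each ordered pair and the strongest two bounds on each coordinate. This leaves at most $d_X^2d_Y+2d_X$ arcs. The remaining constraints number $O(d_X^2d_Y+W_1+W_2)$. ∎

**Proof of Corollary 1.** Solve (3) with $\lambda=0$. If it is feasible, the proof above gives a compatible $p^*$ with polynomially many atoms. For each atom $(y,x)$, compute the sharp lower bound on $p(y,x)$, using Proposition 1.

If some lower bound is below $p^*(y,x)$, then $p^*$ is not unique. Otherwise every compatible $p$ satisfies $p\ge p^*$. Both have total mass one, so $p=p^*$. ∎

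### A.2 Proofs for Section 4.3

**Proof of Proposition 2.** Leave these terms out of the labels. For each of them, add variables $h_\ell$ and the constraints

$$h_\ell\ge0,\qquad h_\ell\ge g_\ell(t,1)-g_\ell(s,1),\qquad\sum_\ell h_\ell\le1-L.$$

Since $d_Y=2$, the event $\{y_t>y_s\}$ equals $A_{(t,1)}\setminus A_{(s,1)}$. In the first half of the proof of Theorem 1, take $h_\ell=\mu_\ell(y_t>y_s)$. In the second half, Lemma 1 gives

$$\mu_{g_\ell}(y_t>y_s)=(g_\ell(t,1)-g_\ell(s,1))^+\le h_\ell$$

for all these terms simultaneously. ∎

**Proof of Theorem 2.** We use two standard facts (Cygan et al., 2015, Chapter 14).

- **(F1)** Graph 3-colorability is NP-complete. Under ETH, it has no $2^{o(n+m)}$-time algorithm on graphs with $n$ vertices and $m$ edges.
- **(F2)** Consider an $n$-vertex graph whose vertices are divided into $\kappa$ classes. Under ETH, no $f(\kappa)n^{o(\kappa)}$-time algorithm, with $f$ computable, decides whether some independent set meets every class.

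**(a)** *Step 1: vertices.* Let $H$ be a graph with ordered vertices. Define five maps on $\{0,1,2\}$ by their lists of values:

$$f_1=(0,0,1),\quad f_2=(0,0,2),\quad f_3=(0,1,2),\quad f_4=(0,2,2),\quad f_5=(1,2,2).$$

The treatments are the pairs $(a,h)$, where $a$ is a vertex and $1\le h\le5$, in lexicographic order. Give $Y_{a,h}$ the distribution of $f_h(C)$, with $C$ uniform on $\{0,1,2\}$. Impose $\mathbb P(Y_{a,h}\le Y_{a,h+1})\ge1$ for $h\le4$, and write $C_a=Y_{a,3}$.

Up to null sets, these terms give

$$\{Y_{a,1}=1\}\subseteq\{Y_{a,2}=2\}\subseteq\{C_a=2\},\qquad\{Y_{a,5}=1\}\subseteq\{Y_{a,4}=0\}\subseteq\{C_a=0\}.$$

All six events have probability $1/3$, so the inclusions are almost-sure equalities. Therefore $Y_{a,h}=f_h(C_a)$ almost surely.

*Step 2: edges.* For each edge $ab$ with $a<b$, impose the four terms below. The right column rewrites them using Step 1 and $\pi_{ij}=\mathbb P(C_a=i,C_b=j)$.

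| Term | Equivalent form |
|---|---|
| $\mathbb P(Y_{a,5}\le Y_{b,3})\ge1/2$ | $\pi_{01}\ge1/6$ |
| $\mathbb P(Y_{a,5}\le Y_{b,1})\ge1/6$ | $\pi_{02}\ge1/6$ |
| $\mathbb P(Y_{a,3}\le Y_{b,1})\ge1/2$ | $\pi_{12}\ge1/6$ |
| $\mathbb P(Y_{a,1}\le Y_{b,3})\ge5/6$ | $\pi_{20}\le1/6$ |

Every row and column of $\pi$ sums to $1/3$. Row 0 gives $\pi_{00}=0$, and column 2 gives $\pi_{22}=0$. Column 0 then gives $\pi_{10}\ge1/6$, and row 1 gives $\pi_{11}=0$. Hence, under any compatible distribution, $(C_a)_a$ is almost surely a proper 3-coloring of $H$.

Conversely, take any proper coloring, permute its colors uniformly at random, and set $Y_{a,h}=f_h(C_a)$. Then $\pi_{ij}=1/6$ for $i\ne j$ on every edge, so this distribution is compatible.

*Step 3: the reduction.* To test a graph for 3-colorability, insert its edges one at a time. Suppose that the current graph $H'$ is known to be 3-colorable and that the next edge is $ab$. Form $H$ from $H'$ by adding a triangle on new vertices $a',b',z$, together with the edges $aa'$ and $bb'$. Up to renaming colors, a proper coloring of $H'$ falls into one of two cases.

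- If $(C_a,C_b)=(0,0)$, it extends by $(C_{a'},C_{b'},C_z)=(1,2,0)$, and every extension has $C_z=0$.
- If $(C_a,C_b)=(0,1)$, it extends both by $(1,2,0)$ and by $(2,0,1)$.

So $H$ always has a proper coloring with $C_z=C_a$. It has one with $C_z\ne C_a$ exactly when $H'+ab$ is 3-colorable. By Step 2, the instance built from $H$ has a compatible distribution. Its sharp bounds on $\mathbb P(Y_{a,3}\ne Y_{z,3})$ are $[0,1]$ if $H'+ab$ is 3-colorable, and $[0,0]$ otherwise.

We stop at the first answer $[0,0]$. Thus at most $m$ queries, all satisfying the promise, decide 3-colorability. Each has $d_X+W=O(n+m)$, so (F1) gives both claims.

**(b)** Take an instance of (F2) with classes $B_1,\dots,B_\kappa$. Use a treatment $0$ and two treatments $a^+,a^-$ for each vertex $a$. Let the data be $\mathbb P(X=0,Y=0)=1$. Call $a$ *selected* if $(Y_{a^+},Y_{a^-})=(1,0)$.

Impose one almost-sure term requiring $Y_{a^+}\le Y_{b^-}$ for every edge $ab$ with $a<b$. Two adjacent vertices then cannot both be selected. For each class, impose the capped term

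$$\mathbb P(Y_{a^+}\le Y_{a^-}\text{ for all }a\in B_w)\le0.$$

Under any compatible distribution, the selected vertices almost surely form an independent set meeting every class.

Conversely, given such a set, assign $(1,0)$ to its vertices and $(0,1)$ to the others, and put $X=Y_0=0$. This point mass is compatible. Since $d_X=2n+1$ and $W_2=\kappa$, (F2) applies. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 3.** Let $g:V\to\mathbb R$ have $g(\bot)=0$. By the definition of $\Gamma_T$, the following are equivalent:

- (i) $g$ satisfies (2) for $S\cap T$, and $G-g$ satisfies (2) for $S$.
- (ii) Along every edge of $\Gamma_T$, $g$ increases by at most the length of the edge.

If $p$ is compatible, then $g(u)=p(A_u\cap T)$ satisfies (i), by Lemma 1 applied to the restrictions of $p$ to $T$ and to its complement. Summing (ii) along a path shows that $p(T)=g(\top)$ is at most the distance from $\bot$ to $\top$.

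Conversely, all lengths are nonnegative and every node is reachable from $\bot$. Let $g(u)$ be the distance from $\bot$ to $u$. It satisfies (ii), and hence (i). By Lemma 1, $\mu_g+\mu_{G-g}$ is compatible and gives $T$ probability at least $g(\top)$. This proves the first claim.

Now let $y\in S$ and $\theta\ge0$. A compatible $p$ with $p(y)\ge\theta$ is a point mass of weight $\theta$ at $y$ plus a nonnegative measure on $S$. By Lemma 1, such a $p$ exists if and only if $u\mapsto G(u)-\theta\,\mathbb I(y\in A_u)$ satisfies (2) for $S$. This holds exactly when $\theta\le G(v)-G(u)$ for every arc $u\to v$ of $S$ with $y\in A_v\setminus A_u$. Listing these arcs gives (4). ∎

**Proof of Theorem 4.** *Formula (5).* We use induction on $d_X$. The case $d_X=2$ holds by definition.

Let $s$ be a leaf with neighbor $t$, and let $e=\{s,t\}$. A distribution is compatible if and only if its marginal $p'$ on $\mathbf Y_{-s}$ and its marginal $\pi$ on $(Y_t,Y_s)$ are compatible for their respective subproblems. Any such $p'$ and $\pi$ agree on the distribution of $Y_t$. They can therefore be joined by coupling $\mathbf Y_{-s}$ and $Y_s$ arbitrarily, conditional on each value of $Y_t$.

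Put $\alpha=p'(y_{-s})$ and $\beta=\pi(y_t,y_s)$. Both of the corresponding events lie inside $\{Y_t=y_t\}$, which has probability $q_t$. By the Fréchet bounds for two events, the attainable values of $\mathbb P(\mathbf Y=y)$ form the interval

$$\big[(\alpha+\beta-q_t)^+,\ \min\{\alpha,\beta\}\big].$$

Both endpoints are nondecreasing in $\alpha$ and $\beta$, which can be optimized separately. The upper bound in (5) follows at once.

For the lower bound, write the smallest $\alpha$ as $z^+$, where $z$ is the expression inside (5) for the smaller tree. Since $\underline\pi_e\le q_t$, the sharp lower bound is

$$(z^++\underline\pi_e-q_t)^+=(z+\underline\pi_e-q_t)^+.\tag{9}$$

This is (5) for the full tree.

*Formula (6).* If $Y_t\in I_{ij}$, then $Y_s\in[i+\underline D,j+\overline D]$, and $Y_s=b$ is possible only when $Y_t=a$. Therefore

$$\mathbb P(Y_t\in I_{ij})\le\mathbb P(Y_s\in J_{ij})+\mathbb P(Y_t=a,Y_s=b).$$

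So $\underline\pi_e$ is at least the right side of (6).

For the reverse inequality, take a compatible table $\pi$, with rows indexed by $Y_t$ and columns by $Y_s$, that minimizes $\pi(a,b)$. We may assume $\pi(a,b)>0$. Let $E$ be the set of cells allowed by the MA, other than $(a,b)$. Starting from row $a$, move from a row to a column through any cell of $E$, and from a column to a row through any cell of $E$ with positive mass. Let $I$ and $J$ be the sets of rows and columns that can be reached.

If $b\in J$, take a simple path from row $a$ to column $b$. Alternately add and subtract a small $\varepsilon>0$ along it, and subtract $\varepsilon$ at $(a,b)$. This preserves the marginals and the MA, contradicting minimality. Hence $b\notin J$.

All mass in the rows $I$, except $\pi(a,b)$, lies in the columns $J$. All mass in the columns $J$ lies in the rows $I$. Thus

$$\pi(a,b)=\mathbb P(Y_t\in I)-\mathbb P(Y_s\in J).$$

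Let $i=\min I$ and $j=\max I$. No row of $I$ other than $a$ has an allowed cell in column $b$, so $I\subseteq I_{ij}$.

The set $J\cup\{b\}$ is the union of the nonempty integer intervals $[r+\underline D,r+\overline D]\cap[d_Y]$ over $r\in I$. The interval of each newly reached row meets the interval of an earlier row, so this union is an interval. Hence $J=J_{ij}\cap[d_Y]$, and $\pi(a,b)\le\mathbb P(Y_t\in I_{ij})-\mathbb P(Y_s\in J_{ij})$. ∎

**Proof of Corollary 2.** The upper bound is (4), with $S$ described by the inequalities $y_{s-1}-y_s\le0$.

For the lower bound, let $\delta_s\ge0$ be the $s$-th bracket in the sum. Apply (6) to the edge $\{s-1,s\}$ with $\underline D=0$ and $\overline D=d_Y$. The maximum occurs at $i=y_{s-1}$ and $j=d_Y-1$, and it equals $(q_{s-1}-\delta_s)^+$.

Let $\theta_s$ be the sharp lower bound for the treatments $0,\dots,s$, so that $\theta_0=q_0$. By (9) and the inequality $\theta_{s-1}\le q_{s-1}$,

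$$\theta_s=\big(\theta_{s-1}-\min\{q_{s-1},\delta_s\}\big)^+=(\theta_{s-1}-\delta_s)^+.$$

Since each $\delta_s\ge0$, iterating gives $(q_0-\sum_s\delta_s)^+$. ∎

### A.4 Proof for Section 6

**Proof of Theorem 5.** **(a)** Under any compatible distribution, an edge from $u$ to $v$ in $\Gamma^*$ gives $A_u\subseteq A_v$ almost surely. For a reversed tight arc, this holds because nested events of equal probability coincide almost surely.

If the reachability condition holds, the events $A_u$ are therefore totally ordered by almost-sure inclusion. Since

$$\{y\}=\bigcap_sA_{(s,y_s)}\setminus\bigcup_sA_{(s,y_s+1)},$$

every compatible distribution satisfies (7).

Conversely, suppose that neither of $u,v$ is reachable from the other, and name them so that $G(u)\le G(v)$. Let $R$ be the set of nodes reachable from $u$, including $u$. Every node is reachable from $\bot$, and $v\notin R$, so $\bot\notin R$. No arc of $S$ leaves $R$. Hence the indicator $\mathbb I_R$ satisfies (2) for $S$.

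No tight arc enters $R$, since its reversal would leave $R$. Hence $G-\varepsilon\mathbb I_R$ also satisfies (2) for small $\varepsilon>0$. By Lemma 1, both

$$\mu_G\qquad\text{and}\qquad\varepsilon\,\mu_{\mathbb I_R}+\mu_{G-\varepsilon\mathbb I_R}$$

are compatible. The first gives $A_u\setminus A_v$ probability $0$, and the second gives it probability at least $\varepsilon$. So uniqueness fails.

**(b)** Under MITE, the arcs $(s,k)\to(s+1,k)$ and $(d_X-1,k+1)\to(0,k)$ form a directed path through all nodes other than $\bot$ and $\top$. Every node is reachable from $\bot$ and reaches $\top$. By (a), uniqueness holds, with or without ties.

Conversely, suppose that the values of $G$ are distinct and that uniqueness holds. No arc between distinct nodes is tight, and $G$ increases along every such arc. By (a), $G(u)<G(v)$ implies that $v$ is reachable from $u$ by arcs of $S$. Hence $S\cap A_u\subseteq A_v$.

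For $y\in S$, put $\tau=\min\{G(u):y\in A_u\}$, which is positive. Then $y\in A_u$ if and only if $\tau\le G(u)$. By (8), $y$ is the point $y(\tau)$ constructed in Lemma 1 with $g=G$. Therefore

$$S=\{y(\tau):0<\tau\le1\}.$$

Because the values of $G$ are distinct, this set is a chain from $\mathbf 0$ to $(d_Y-1)\mathbf 1$ in which each step raises one coordinate by one. In particular, $|S|=d_X(d_Y-1)+1$.

The inequalities defining $S$ involve only differences. So $S$ is closed under adding a multiple of $\mathbf 1$, as long as the result stays in $\Omega$. In particular, $\mathbf 1\in S$. Relabel the treatments so that, between $\mathbf 0$ and $\mathbf 1$, the chain raises the coordinates in the order $d_X-1,\dots,0$.

The translates of this part of the chain by $k\mathbf 1$, for $0\le k\le d_Y-2$, all lie in $S$. Together they form the MITE set, which also has $d_X(d_Y-1)+1$ points. Hence $S$ is the MITE set. ∎
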